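# Pooled Eligibility Traces and the Sharp Sample Threshold for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning over long horizons is understood at two extremes. Importance Sampling (IS) works in arbitrarily large state spaces but needs exponentially many episodes. Tabular methods avoid this cost, but their guarantees require enough data to visit every state. We locate the transition between these regimes for problems with diffuse transitions. Suppose that the behavior policy visits each state with probability at least $1/S$ and that the per-decision Kullback–Leibler divergence between the policies is at most $D$. The threshold is then $S(e^D-1)$ episodes. Above it, a simple eligibility trace evaluates the target policy consistently. This trace is cut at every step and is replenished when two episodes meet in the same state. Below it, no estimator of any kind succeeds in the worst case. The sharp constant uses the behavior policy's state distribution; without this knowledge, twice as many episodes suffice. For similar policies, the curse of horizon can therefore be broken while almost all states remain unvisited. The same threshold governs the choice between candidate policies.

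## 1 Introduction

An agent that learns from replayed experience must assign credit along trajectories that its current policy did not generate. IS corrects the mismatch with a product of probability ratios [14], whose variance typically grows exponentially with the horizon. Tree Backup [14] and Retrace [13] control this product by cutting it and bootstrapping from a value estimate. The price is a shorter effective return [15].

Daley and Amato [5] observed that a per-decision cut is permanent, and proposed coefficients that depend on the whole history. They also suggested using information from outside the trajectory, such as visit counts, and asked which of these methods learn efficiently. Later work replaced their convergence condition by a stronger one, under which a cut still cannot be undone, and gave counterexamples when it is violated [6, 7]. This leaves the motivating question open. If coefficients may depend on all of the agent's experience, how little experience is enough to carry credit across a long horizon?

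Two answers are known. Ordinary IS needs about $e^{HD}$ episodes, where $H$ is the horizon and $D$ is the per-decision Kullback–Leibler (KL) divergence [3]. Marginalized methods avoid the exponential by exploiting the Markov property [10, 11, 18, 19]. However, the finite-sample guarantees for their tabular forms [18, 19] begin only when the number of episodes $n$ is at least of order $S\log n$, where $1/S$ is the smallest visitation probability. The regime with unvisited actions has been studied for bandits [12]. To our knowledge, it has not been determined how much data is needed before the Markov property removes the curse of horizon.

We show that, for diffuse transitions, the answer is
$$
n = S\,(e^{D}-1).
$$
To reach this threshold, we introduce a *pooled* trace that is shared by all episodes occupying the same state. We prove an error bound for it in terms of a scalar recursion along the target policy's trajectories (Theorem 1), and deduce consistency above the threshold (Theorem 2). We then prove that every estimator fails below it (Theorem 3). For $D=0.01$, the threshold is about one episode per hundred states. Finally, we show that marginalized IS [18] comes within a factor of two of the threshold but does not attain it.

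## 2 Preliminaries

We consider episodic Markov Decision Processes (MDPs) with a finite action set $\mathcal A$ and horizon $H\ge2$. The finite state space $\mathcal S$ is divided into layers $\mathcal S_0,\dots,\mathcal S_H$. The first layer holds a single initial state $s_0$, the last holds a single terminal state, and all other states are *interior*. Transitions $P$ lead from each layer to the next. Rewards $r_t=R(s_t,a_t)$ lie in $[0,1]$, and $\gamma\in[0,1]$. We want to estimate
$$
v^\pi := \mathbb E_\pi\Big[\sum_{t<H}\gamma^t r_t\Big]
$$
from $n$ independent episodes of a behavior policy $\mu$. Superscripts index episodes. Both policies are known, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$. We write $\rho_t:=\pi(a_t|s_t)/\mu(a_t|s_t)$.

Let $d^\mu(s)$ and $d^\pi(s)$ be the probabilities that an episode of each policy visits $s$. Let $N(s)$ be the number of observed episodes that visit $s$, and let $m(s):=n\,d^\mu(s)$ be its mean.

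Define $P_\pi(s'|s):=\sum_a\pi(a|s)P(s'|s,a)$, and define $P_\mu$ likewise. A problem is *$\eta$-diffuse* if $P_\pi(s'|s)\le\eta$ and $P_\mu(s'|s)\le\eta$ for all $s$ and all interior $s'$. To state a sharp threshold, we let the problem grow. A *diffuse sequence* is a sequence of $\eta$-diffuse problems, with parameters $(S,H,\eta)$ and $S\ge3$, such that
$$
d^\mu(s)\ge 1/S \ \text{ for all interior } s,
\qquad
\eta\,(H\log S)^k\to0 \ \text{ for every fixed } k .
$$
For example, $\eta=S^{-0.01}$ with $H$ polylogarithmic in $S$ qualifies. Each layer has at most $S$ states, so $\eta\ge1/S$. We assume neither mixing nor a bound on $d^\pi/d^\mu$.

### 2.1 Pooled Traces

Fix a Q-function $Q$ that is independent of the data and zero at the terminal state. Let $V(s):=\sum_a\pi(a|s)Q(s,a)$, and define the temporal-difference (TD) error $\delta_t:=r_t+\gamma V(s_{t+1})-Q(s_t,a_t)$. By telescoping, $v^\pi=V(s_0)+\sum_{t<H}\gamma^t\,\mathbb E_\pi[\delta_t]$. As in [5], we estimate this with a weighted sum of TD errors:
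$$
\hat v := V(s_0)+\frac1n\sum_{i=1}^n\sum_{t<H}\gamma^t\beta^i_t\,\delta^i_t . \tag{1}
$$
The scale of the errors is $\Delta:=\sum_{t<H}\gamma^t\max|\delta_t|$.

A pooled trace stores one number $z(s)$ for each visited state. Given positive normalizers $K(s)$, it is defined by $z(s_0):=1$ and
$$
\beta^i_t := z(s^i_t)\,\rho^i_t,
\qquad
z(s):=\frac1{K(s)}\sum_{i\,:\,s^i_{t+1}=s}\beta^i_t
\quad\text{for interior } s\in\mathcal S_{t+1}. \tag{2}
$$

### 2.2 Example Algorithms

**Single-episode traces: $\beta^i_t$ depends only on episode $i$.**
IS, Tree Backup, Retrace, and the history-dependent variants in [5, 7] have this form. They do no pooling.

**Counted trace: $K(s)=N(s)$.**
Episodes that meet average their coefficients. With $Q=0$, this is the marginalized IS estimator of Xie, Ma, and Wang [18]. It needs no knowledge of $d^\mu$.

**Calibrated trace: $K(s)=1+m(s)$.**
This is the method we propose. An episode that is alone in a state has its trace cut by the factor $1/(1+m(s))$. An episode that meets others passes the cut trace to each of them. It meets about $m(s)$ others on average, so the cut is reversed in expectation.

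Sharing credit between trajectories at a common state is an established idea. It underlies trajectory stitching [8], expected eligibility traces [17], and the analysis of TD learning in [4]. Our analysis concerns the regime in which such meetings can be rare.

## 3 Analysis

We treat the two pooled traces together. Let $\theta(s):=m(s)$ for the calibrated trace and $\theta(s):=m(s)/2$ for the counted trace. Along any trajectory, define
$$
\Gamma_0:=1,\qquad
\Gamma_{t+1}:=1+\frac{\rho_t\,\Gamma_t}{1+\theta(s_{t+1})},\qquad
\Gamma^*:=\max_{t<H}\rho_t\Gamma_t . \tag{3}
$$
This recursion has the form of the follow-on trace of [16], with a discount determined by the amount of data. It is used only in the analysis.

### 3.1 Policy Evaluation

Fix an $\eta$-diffuse problem and $\varepsilon\in(0,1)$, and set
$$
\zeta:=3\sqrt{\eta\log(2|\mathcal S|/\varepsilon)},
\qquad
\kappa:=\frac{9\eta}{\varepsilon}+\frac1n .
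$$
Throughout this subsection we assume $H\zeta\le1/2$, which gives $(1+2\zeta)^H\le3$.

Let $\mathcal G_t$ be the $\sigma$-field generated by all episodes up to and including their states at time $t$. Given $\mathcal G_t$, the moves $(a^i_t,s^i_{t+1})$ are independent. Define $W^i_t:=z(s^i_t)/n$ and $Z_t:=\sum_iW^i_t$. For interior $s\in\mathcal S_{t+1}$, define
$$
X(s):=\sum_jW^j_t\rho^j_t\,\mathbf 1\{s^j_{t+1}=s\},
\qquad
\Lambda(s):=\sum_jP_\mu(s|s^j_t).
$$
An episode that arrives at $s$ then has weight $X(s)/K(s)$. A superscript $-i$ omits episode $i$ from a sum. We call step $t$ *regular* if
$$
|\Lambda(s)-m(s)|+\eta\le\zeta\,(1+m(s))\quad\text{for all interior } s\in\mathcal S_{t+1}.
$$
This event belongs to $\mathcal G_t$. We begin with two lemmas about a single step.

**Lemma 1.** *With probability at least $1-\varepsilon$, all steps are regular. On a regular step $t$, condition on $\mathcal G_t$ and on a move of episode $i$ to an interior state $s$. Averaging over the other episodes' moves gives*
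$$
\text{(a)}\ \ \Big|\mathbb E\frac{N(s)}{K(s)}-1\Big|\le\zeta,
\qquad
\text{(b)}\ \ \mathbb E\frac{N(s)}{K(s)^2}\le\frac{1+2\zeta}{1+\theta(s)},
\qquad
\text{(c)}\ \ \mathbb E\frac{N(s)X^{-i}(s)}{K(s)^2}\le3\eta Z_t .
$$

**Lemma 2.** *Let $t\le H-2$ be a regular step. Let each $y^i\in[0,W^i_t\rho^i_t]$ be determined by $\mathcal G_t$ and the move of episode $i$. Then $F:=\sum_iy^iN(s^i_{t+1})/K(s^i_{t+1})$ satisfies*
$$
\operatorname{Var}(F\mid\mathcal G_t)\le12\sum_i\mathbb E[(y^i)^2\mid\mathcal G_t]+3\eta Z_t^2 .
$$

Both are proved in Appendix A. They lead to an error bound that assumes nothing about coverage or about the similarity of the policies.

**Theorem 1.** *For either pooled trace, there is an event $\mathcal E$ of probability at least $1-2\varepsilon$ such that, for every $b\ge1$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|\hat v-v^\pi|\big]
\le\Delta\Big(8\,\mathbb P_\pi(\Gamma^*>b)+6H\zeta+14H\sqrt{\kappa b}\Big).
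$$

*Proof.* **Part 1: The total weight.** Let $I_t$ be the indicator that steps $0,\dots,t$ are regular and that $Z_0,\dots,Z_t\le3/\varepsilon$. It is $\mathcal G_t$-measurable and nonincreasing in $t$. Let $\mathcal E:=\{I_{H-1}=1\}$.

By Lemma 1(a), $\mathbb E[Z_{t+1}\mid\mathcal G_t]\le(1+\zeta)Z_t$ on a regular step. Hence
$$
(1+\zeta)^{-t}Z_t\,\mathbf 1\{\text{all steps before } t \text{ are regular}\}
$$
is a nonnegative supermartingale that starts at $1$. The probability that it ever exceeds $1/\varepsilon$ is at most $\varepsilon$. Therefore $\mathbb P(\mathcal E)\ge1-2\varepsilon$.

**Part 2: The weight of each history.** We split each weight according to the stitched history $h=(s_0,a_0,\dots,s_t)$ along which it traveled. Let $w^i_0(s_0):=1/n$. For a one-step extension $h'=(h,a,s)$, let
$$
w^j_{t+1}(h'):=\frac{\mathbf 1\{s^j_{t+1}=s\}}{K(s)}\sum_iw^i_t(h)\,\rho^i_t\,\mathbf 1\{a^i_t=a,\ s^i_{t+1}=s\},
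$$
which is read as zero if $s$ is unvisited. Then $\sum_hw^i_t(h)=W^i_t$, and $w^i_t(h)=0$ unless $h$ ends at $s^i_t$. Define
$$
A_t(h):=\mathbb E\Big[I_t\sum_iw^i_t(h)\Big],
\qquad
U_t(h):=\mathbb E\Big[I_t\sum_iw^i_t(h)\,W^i_t\Big].
$$
We claim that
$$
A_t(h)\le(1+2\zeta)^t\,\mathbb P_\pi(h),
\qquad
U_t(h)\le(1+2\zeta)^t\,\kappa\,\Gamma_t(h)\,\mathbb P_\pi(h). \tag{4}
$$
Both hold at $t=0$. For the inductive step, let $\rho$ be the ratio of action $a$ at the end of $h$. Let $p$ be the probability under $\pi$ of the move $(a,s)$, which is $\rho$ times its probability under $\mu$. Lemma 1(a) gives $A_{t+1}(h')\le(1+\zeta)\,p\,A_t(h)$. Next,
$$
\sum_jw^j_{t+1}(h')W^j_{t+1}
=\sum_iw^i_t(h)\,\rho\,\mathbf 1\{a^i_t=a,\ s^i_{t+1}=s\}\,
\frac{N(s)\big(W^i_t\rho+X^{-i}(s)\big)}{K(s)^2}.
$$
When $I_t=1$, we have $3\eta Z_t\le\kappa$. Lemma 1(b) and (c) therefore give
$$
U_{t+1}(h')\le p\left(\frac{(1+2\zeta)\rho}{1+\theta(s)}\,U_t(h)+\kappa A_t(h)\right).
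$$
Together with (3), this proves (4). Summing the first bound over $h$ also gives $\mathbb E[I_tZ_t]\le3$.

**Part 3: Concentration.** Fix $t<H$ and a function $f(s_t,a_t,s_{t+1})$ with values in $[0,1]$. Its weighted estimate is
$$
\hat f:=\sum_iW^i_t\rho^i_t\,f(s^i_t,a^i_t,s^i_{t+1}).
$$
Let $G$ be the set of histories through $s_{t+1}$ on which $\rho_k\Gamma_k\le b$ for all $k\le t$. For a history $h$ ending at time $k\le t+1$, let $\phi_k(h)$ be the expectation of $f\mathbf 1_G$ when $h$ is continued with $\pi$. For $k\le t$, define
$$
F_k:=\sum_{i,h}w^i_k(h)\,\phi_k(h),
\qquad
y^i_k:=\rho^i_k\sum_hw^i_k(h)\,\phi_{k+1}(h,a^i_k,s^i_{k+1}),
$$
and let $F_{t+1}:=\sum_iy^i_t$. We have $\sum_i\mathbb E[y^i_k\mid\mathcal G_k]=F_k$. For $k<t$, the variable $F_{k+1}$ is the sum in Lemma 2 with $y^i=y^i_k$. By Lemma 1(a), on a regular step,
$$
\big|\mathbb E[F_{k+1}\mid\mathcal G_k]-F_k\big|\le\zeta Z_k .
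$$

Now $y^i_k\le W^i_k\rho^i_k$, and $\phi_{k+1}$ vanishes whenever $\rho_k\Gamma_k>b$. Writing $s$ for the last state of $h$, (4) yields
$$
\mathbb E\Big[I_k\sum_i(y^i_k)^2\Big]
\le\sum_{h,a}U_k(h)\,\pi(a|s)\,\rho(s,a)\,\mathbf 1\{\rho(s,a)\Gamma_k(h)\le b\}
\le3\kappa b .
$$
Also, $\mathbb E[I_k\eta Z_k^2]\le9\eta/\varepsilon\le\kappa$. Lemma 2 then gives $\mathbb E[I_k\operatorname{Var}(F_{k+1}\mid\mathcal G_k)]\le39\kappa b$. The bias and variance bounds hold for $k=t$ as well, because $F_{t+1}$ is a conditionally independent sum with mean $F_t$. Thus
$$
\mathbb E\big[I_k|F_{k+1}-F_k|\big]\le3\zeta+7\sqrt{\kappa b}\qquad\text{for all }k\le t .
$$

It remains to account for histories outside $G$. We have $|F_0-\mathbb E_\pi f|\le\mathbb P_\pi(\Gamma^*>b)$. The difference $\hat f-F_{t+1}$ is nonnegative, and (4) gives $\mathbb E[I_t(\hat f-F_{t+1})]\le3\,\mathbb P_\pi(\Gamma^*>b)$. Adding these bounds,
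$$
\mathbb E\big[\mathbf 1_{\mathcal E}|\hat f-\mathbb E_\pi f|\big]\le4\,\mathbb P_\pi(\Gamma^*>b)+3H\zeta+7H\sqrt{\kappa b}.
$$
Apply this to the rescaled positive and negative parts of each $\delta_t$, and sum over $t$. ∎

The recursion (3) describes a competition. Under $\pi$, each decision raises $\log\Gamma$ by the KL divergence on average, and each visit to a state lowers it by $\log(1+\theta)$. The estimate is accurate when the second effect is larger.

**Theorem 2.** *Fix $D,\alpha>0$ and $\bar\rho\ge1$. Consider a diffuse sequence in which $n\ge\alpha S$, $\|Q\|_\infty\le H$, all ratios are at most $\bar\rho$, and $\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))\le D$ in every state. If $\alpha>e^D-1$, then the calibrated trace eventually satisfies*
$$
\mathbb P\big(|\hat v-v^\pi|>\eta^{c}\big)\le\eta^{c},
$$
*where $c>0$ depends only on $D$, $\alpha$, and $\bar\rho$. If $\alpha>2(e^D-1)$, the same holds for the counted trace.*

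*Proof.* Let $\theta_0:=\alpha$ in the first case and $\theta_0:=\alpha/2$ in the second. Then $\theta(s)\ge\theta_0$ and $\log(1+\theta_0)>D$. We use $e^x\le1+x+\tfrac12x^2\max(1,e^x)$ and the boundedness of $x\log^2x$ on $(0,\bar\rho]$. For $q\in(0,1]$ and every state $s$, these give
$$
\mathbb E_\pi[\rho^q\mid s]\le1+qD+\tfrac12q^2\bar\rho\;\mathbb E_\mu[\rho\log^2\rho\mid s]\le1+qD+O(q^2).
$$
Since $(1+\theta_0)^q\ge1+q\log(1+\theta_0)$, we can fix $q$ small enough that $\mathbb E_\pi[\rho^q\mid s]\le(1+\theta_0)^q$.

Subadditivity of $x\mapsto x^q$ in (3) now gives $\mathbb E_\pi[\Gamma_{t+1}^q]\le1+\mathbb E_\pi[\Gamma_t^q]$, so $\mathbb E_\pi[\Gamma_t^q]\le H$ for $t<H$. By Markov's inequality and a union bound,
$$
\mathbb P_\pi(\Gamma^*>b)\le H^2\big((1+\theta_0)/b\big)^q .
$$
Take $\varepsilon=\eta^{1/4}$ and $b=\eta^{-1/4}$. Because $|\mathcal S|\le HS+2$ and $\eta\ge1/S$, we have $\zeta=O(\sqrt{\eta\log(HS)})$ and $\kappa=O(\eta^{3/4})$. In particular, $H\zeta\to0$. Also $\Delta\le3H^2$. The bound of Theorem 1 is therefore eventually at most $\eta^{q/5}$. Markov's inequality completes the proof with $c=q/11$. ∎

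### 3.2 Optimality

We now show that the constant $e^D-1$ cannot be lowered for any pair of action distributions. The result covers all estimators, including those that bootstrap, replay the data, or fit a model.

**Theorem 3.** *Let $\pi\ne\mu$ be distributions on $\mathcal A$, used in every state, with $\mu$ strictly positive. Let $D:=\mathrm{KL}(\pi\|\mu)$ and $0<\alpha<e^D-1$. There is a diffuse sequence of finite families of MDPs, with $\gamma=1$ and returns in $[0,1]$, such that the members of each family share $\mathcal S$ and $d^\mu$, and every estimator based on $n\le\alpha S$ episodes satisfies*
$$
\max_{\text{MDP in the family}}\mathbb P\big(|\hat v-v^\pi|\ge1/3\big)\ge\tfrac12-o(1).
$$

In the construction, the target policy is led into one of two lanes whose states look alike. The lanes differ only in a final reward, which is visible only after an action sequence typical of $\pi$. Concealing a random subset of states among decoys is a technique from earlier lower bounds such as [9]. Here the decoys arrive at a rate that lets information travel only forward in time.

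*Proof.* We may take $n=\lfloor\alpha S\rfloor$. The sequence is indexed by an integer $\ell\to\infty$, and constants depend only on $\pi$, $\mu$, and $\alpha$.

**Part 1: Parameters.** Choose $\xi>0$ with $\log(1+\alpha)\le D-3\xi$. Call a word $\omega\in\mathcal A^k$ *good* if the product of its ratios is at least $e^{k(D-\xi)}$. Write $\mu(\omega)$ for its probability under $\mu$. The total $\mu$-probability $p_k$ of good words satisfies $p_k\le e^{-k(D-\xi)}$. By Hoeffding's inequality, their total $\pi$-probability is at least $1-e^{-\Omega(k)}$.

Let $\mu_0:=\min_a\mu(a)$, and fix an integer $c_0$ with $c_0\xi\ge2+\log(1/\mu_0)$. Set $L:=c_0\ell$ and $B:=e^{\ell^2}$. Let $J\ge2$ be the least integer with $4B^{L+1}p_\ell^J\le1$. Finally, set
$$
g:=p_\ell^J,\qquad S:=\lceil e^\ell\mu_0^{-\ell}/g\rceil,\qquad H:=J\ell+L+1 .
$$
Then $J=O(\ell^2)$. Since $p_\ell\ge\mu_0^\ell$, both $H$ and $\log S$ are $O(\ell^3)$. Moreover,
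$$
Sg\,e^{-\xi L}\le2e^{-\ell}. \tag{5}
$$

**Part 2: The MDPs.** We first describe dynamics on time-indexed *classes*. The *mass* of a class is its probability under $\mu$. Fix a hidden sign $\sigma^*\in\{+,-\}$.

The first $J\ell$ steps form $J$ blocks of length $\ell$. The class records the word played so far in the current block. If a completed word is not good, the episode moves to a *reservoir*. The reservoir ignores actions and retains all episodes except those it sends out below.

At time $J\ell+k$ for $0\le k\le L$, which we call lane step $k$, there is a class $(\omega,\sigma)$ for each word $\omega$ of length $k$ and each sign $\sigma$. Action $a$ leads from $(\omega,\sigma)$ to $(\omega a,\sigma)$. Episodes enter the lanes in three ways:

1. An episode that passes all $J$ blocks enters $(\emptyset,\sigma^*)$. These episodes have mass $g$.
2. At the same step, the reservoir sends mass $g$ to $(\emptyset,-\sigma^*)$.
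3. At each lane step $k$, the reservoir sends mass $(B-1)B^kg\,\mu(\omega)$ to each class $(\omega,\sigma)$ of that step.

Episodes of the first two kinds are *seeds*, and those of the third kind are *decoys*. By induction, $(\omega,\sigma)$ has mass $B^{k+1}g\,\mu(\omega)$. All but a fraction $1/B$ of this mass consists of newly entered decoys. The lanes hold mass at most $1/2$ in total. The reservoir holds mass at least $1/2$ from time $\ell$ onward, so the transfers are feasible.

The only reward is paid at lane step $L$. It is $1$ in $(\omega,+)$ and $0$ in $(\omega,-)$ when $\omega$ is good, and it is $1/2$ in every other class.

Next, split each interior class of mass $d$ into $\lfloor Sd\rfloor$ states. An episode that enters the class occupies one of these uniformly at random. Every class has mass at least $g\mu_0^\ell$, and hence at least $\lfloor e^\ell\rfloor$ states. We therefore obtain a diffuse sequence with $\eta=1/\lfloor e^\ell\rfloor$.

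For large $\ell$, the classes $(\omega,+)$ and $(\omega,-)$ each have $M_\omega\ge B$ states. Each of these states has mass at most $(1+1/B)/S$. Name the $2M_\omega$ states by a bijection with a fixed set. The family consists of all choices of $\sigma^*$ and of these bijections. Its members share $d^\mu$.

Under $\pi$, all $J+1$ words are good with probability $1-o(1)$. Thus $v^\pi=1-o(1)$ if $\sigma^*=+$, and $v^\pi=o(1)$ if $\sigma^*=-$.

**Part 3: Episodes connected to the seeds.** A *chain* is a sequence of distinct episodes $i_0,\dots,i_r$ with lane steps $0\le k_1<\dots<k_r\le L$, where $r\ge0$. We require that $i_0$ is a seed and that, for $j\ge1$, episode $i_j$ is a decoy entering at step $k_j$ in the state then occupied by $i_{j-1}$. The word of the chain is the final word of $i_r$. Let $\mathcal C$ be the set of episodes that belong to some chain.

Let $\alpha':=\alpha(1+1/B)$. A given episode visits a given lane state with probability at most $\alpha'/n$, and its subsequent actions are drawn from $\mu$. Exposing the episodes of a chain in order shows that the expected number of chains with word $\omega$ is at most
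$$
2ng\sum_r\binom{L+1}{r}(\alpha')^r\,\mu(\omega)=2ng\,(1+\alpha')^{L+1}\mu(\omega). \tag{6}
$$
We claim that the following hold together with probability $1-o(1)$.

*(i) No episode of $\mathcal C$ ends with a good word.* For large $\ell$, we have $(1+\alpha')^Lp_L\le e^{-\xi L}$. Summing (6) over good words and using (5) gives $O(e^{-\ell})$.

*(ii) $|\mathcal C|\le B^{1/4}$.* By (6), the expected number of chains is at most $e^{O(\ell)}$. Apply Markov's inequality.

*(iii) No episode outside $\mathcal C$ shares a lane state with an episode of $\mathcal C$.* Suppose that $j\notin\mathcal C$ meets the last episode of a chain at step $k$. If that episode is a decoy that entered at step $k$, remove it from the chain; its predecessor occupies the same state. Episode $j$ cannot be a decoy entering at step $k$, since it would then extend the chain. A given episode occupies a given lane state without being a newly entered decoy with probability at most $\alpha'/(nB)$. The expected number of such triples (chain, $k$, $j$) is thus at most $e^{O(\ell)}(L+1)\alpha'/B=o(1)$.

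*(iv) In every class $(\omega,\sigma)$, the number $u_{\omega,\sigma}$ of unvisited states is within $M_\omega^{2/3}$ of its mean.* The events that distinct states in one layer are unvisited are negatively correlated, so the variance is at most $M_\omega$. Apply Chebyshev's inequality and a union bound over the $e^{O(\ell)}$ classes. Note that the mean is the same for both signs and is at least $M_\omega(1-2/S)^n\ge e^{-4\alpha}M_\omega$.

**Part 4: Reversing the hidden sign.** Choose the naming bijections independently and uniformly. A *configuration* has three components:

- the *skeleton*, which lists each episode's actions, its classes with signs erased, and its manner of entering the lanes;
- the sign of each episode that enters the lanes;
- for each $\omega$, the partition of the episodes in $(\omega,+)$ and $(\omega,-)$ into groups that share a state.

Given a configuration, the groups receive uniformly random distinct names, and states outside the lanes are uniform in their classes. The observed data can therefore be generated from the skeleton, the partitions, and the rewards, without knowledge of $\sigma^*$. It suffices to show that this summary has nearly the same law for both values of $\sigma^*$.

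The law of the skeleton does not depend on $\sigma^*$. Consider a configuration in which the seeds have their prescribed signs and each group has a single sign. Its probability is
$$
\mathbb P(\text{skeleton})\;2^{-\#\text{decoys}}\prod_\omega\frac{(M_\omega)_{k_{\omega,+}}\,(M_\omega)_{k_{\omega,-}}}{M_\omega^{\,n_\omega}} . \tag{7}
$$
Here $(M)_k$ is a falling factorial, $k_{\omega,\sigma}=M_\omega-u_{\omega,\sigma}$ is the number of groups of sign $\sigma$, and $n_\omega$ is the number of episodes in the two classes.

Take a configuration for $\sigma^*=+$ that satisfies (i)–(iv), and reverse the sign of every episode in $\mathcal C$. This map is injective, because $\mathcal C$ is determined by the skeleton and the partitions. By (iii), each group still has a single sign. The seeds now have the signs prescribed by $\sigma^*=-$. By (i), no reward changes.

Suppose that the reversal moves a net number $j\ge0$ of groups from $(\omega,+)$ to $(\omega,-)$; the other direction is symmetric. The corresponding factor in (7) is multiplied by
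$$
\prod_{l=0}^{j-1}\frac{u_{\omega,-}-l}{u_{\omega,+}+j-l}.
$$
By (ii) and (iv), each term is at least $1-O(B^{-1/3})$. Over all words, there are at most $(L+1)B^{1/4}$ terms. The probability of the configuration is therefore multiplied by at least $1-o(1)$, uniformly.

It follows that the two laws of the summary are within $o(1)$ in total variation. Every test for $\sigma^*$ then errs with average probability at least $\tfrac12-o(1)$. For large $\ell$, an estimate within $1/3$ of $v^\pi$ identifies $\sigma^*$, which proves the theorem. ∎

### 3.3 Control

Improving a policy from replayed data requires deciding whether a candidate is better than the policy that collected the data. This decision has the same threshold.

**Corollary 1.** *Let $\alpha>e^D-1$. Fix in advance at most $\eta^{-c/2}$ candidate policies, each satisfying the hypotheses of Theorem 2 with the same parameters. Eventually, with probability at least $1-\eta^{c/2}$, the candidate with the largest calibrated estimate is within $2\eta^c$ of the best candidate. Conversely, in the setting of Theorem 3, every rule for choosing between $\pi$ and $\mu$ loses $\tfrac12-o(1)$ in value with probability at least $\tfrac12-o(1)$ on some member of the family.*

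*Proof.* The bounds in the proof of Theorem 2 are uniform over the candidates, so the first claim follows from a union bound. In the MDPs of Theorem 3, symmetry gives $v^\mu=1/2$. Choosing the better policy is therefore a test for $\sigma^*$. ∎

Equivalently, in the worst case over diffuse problems, $n$ episodes support a per-decision KL trust region of radius $\log(1+n/S)$.

## 4 Discussion

We now summarize what the theorems add, consider their practical scope, and examine the algorithms from Section 2.2 individually.

### 4.1 Theoretical Contributions

**Evaluation before coverage.** When $D$ is small, the threshold is about $SD$. With uniform behavior marginals, only a fraction of about $D$ of the states is then visited at all. For a deterministic target and uniform behavior, the threshold is $S(|\mathcal A|-1)$, which is less than one sample per state-action pair. Neither threshold depends on the horizon.

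**An exact role for the Markov property.** Meetings between episodes multiply the number of stitched trajectories by about $1+n/S$ per step. The fraction of these that look typical of $\pi$ shrinks by $e^{-D}$ per step. The same balance governs the additive martingale of a branching random walk [1], and our truncation in Theorem 1 is in the spirit of [3]. Theorem 3 shows that this balance also limits methods that do not stitch.

**Reversible cuts.** The calibrated trace cuts at every step, yet it is accurate even with $Q=0$, when there is nothing useful to bootstrap from. It thus provides the reversal of cuts sought in [5]. This does not conflict with [6, 7], whose coefficients depend on a single trajectory. We do not use the convergence theorems of those works.

### 4.2 Practical Concerns

**Implementation.** Algorithm 1 takes $O(nH)$ operations, apart from policy and value lookups. It uses $O(n)$ working memory when $z$ is stored in a hash table. The stitched histories in our proof are never formed.

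> **Algorithm 1: Pooled Eligibility Trace**
>
> Set $\hat v\gets V(s_0)$ and $z(s_0)\gets1$.
> For $t=0,\dots,H-1$:
> 1. For each episode $i$, set $\beta^i\gets z(s^i_t)\rho^i_t$ and $\hat v\gets\hat v+\gamma^t\beta^i\delta^i_t/n$.
> 2. For each visited interior state $s\in\mathcal S_{t+1}$, set $z(s)\gets K(s)^{-1}\sum_{i:\,s^i_{t+1}=s}\beta^i$.

**Knowledge of the behavior distribution.** The calibrated trace uses $d^\mu$. If this is uniform, the trace simply decays by the constant $\lambda=S/(S+n)$. If $d^\mu$ is unknown, Theorems 2 and 3 place the threshold between $S(e^D-1)$ and $2S(e^D-1)$.

**Diffuse transitions.** Some condition of this kind is needed. If the target policy passes through a single state with $d^\mu(s)=1/S$, the data miss that state with probability about $e^{-n/S}$. Our methods also require exact comparisons of states, so they do not directly extend to function approximation.

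### 4.3 Results for Specific Algorithms

**Single-episode traces.** Suppose that the coefficients depend only on the policies' action probabilities and that $Q=0$. In the MDPs of Theorem 3, estimator (1) is then a function of the actions and rewards alone. These can be coupled to agree under both signs unless a seed ends with a good word. By (5), this has probability at most $2ngp_L\le4e^{-\ell}n/S$. Such estimators therefore fail at every fixed value of $n/S$.

**Counted trace.** Under second-moment conditions, marginalized IS has the usual $1/n$ rate, even when $n$ is much smaller than $S$.

**Proposition 1.** *Consider an $\eta$-diffuse problem with $H\zeta\le1/2$ and $d^\mu\ge1/S$. Suppose that $\mathbb E_\mu[\rho^2\mid s]\le1+\chi^2$ in every state and that $\sum_{s\in\mathcal S_t}d^\pi(s)^2/d^\mu(s)\le C$ in every layer. If $n\ge2S\chi^2$, there is an event $\mathcal R$ of probability at least $1-\varepsilon$ such that the counted trace satisfies*
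$$
\mathbb E\big[\mathbf 1_{\mathcal R}(\hat v-v^\pi)^2\big]\le\frac{6\Delta^2H^2C(1+\chi^2)}{n}.
$$

Compared with [18], the required sample size falls from at least order $S\log n$ to $2S\chi^2$. The costs are the diffuseness assumption and a weaker dependence on $H$. The counted trace nevertheless misses the optimal threshold.

**Proposition 2.** *Fix $\pi$, $\mu$, and $D$ as in Theorem 3. Consider a diffuse sequence with $d^\mu=1/S$ on interior states, $n/S\to\alpha>0$, and $H/\log n\to\infty$. Let $Y$ be Poisson with mean $\alpha$. If $\mathbb E\log(1+Y)<D$, then the total weight $Z_{H-1}$ of the counted trace tends to zero in probability.*

By Jensen's inequality, $\mathbb E\log(1+Y)<\log(1+\alpha)$. There is consequently an interval of values of $\alpha$ in which the calibrated trace is consistent while the counted trace assigns vanishing weight to the final reward. Both propositions are proved in Appendix A.

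## 5 Conclusion

Coefficients that depend on the agent's other episodes can undo trace cuts at the optimal sample size. For diffuse problems with known behavior marginals, $S(e^D-1)$ episodes separate consistent evaluation and policy selection from the failure of every method.

Several questions remain. We have not determined the exact constant when $d^\mu$ is unknown. Our lower bound uses large ratios $d^\pi/d^\mu$, so a smaller threshold may apply when these are bounded. It would also be useful to know whether approximate meetings in a learned representation can replace exact ones.

## A Proofs

### A.1 Proof of Lemma 1

Let $\iota:=\log(2|\mathcal S|/\varepsilon)$. Then $\iota\ge1$, and $H\zeta\le1/2$ implies $\eta\iota\le1$. We omit the argument $s$ below.

The variable $\Lambda$ is a sum of $n$ independent terms in $[0,\eta]$, with mean $m$ and variance at most $\eta m$. By Bernstein's inequality [2], with probability at least $1-2e^{-\iota}$,
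$$
|\Lambda-m|+\eta\le\sqrt{2\eta m\iota}+2\eta\iota\le3\sqrt{\eta\iota}\,(1+m).
$$
A union bound over states proves the first claim.

Under the stated conditioning, $N=1+N^{-i}$, where $N^{-i}$ is a sum of independent Bernoulli variables with total mean $\Lambda^{-i}$. Regularity gives $|\Lambda^{-i}-m|\le\zeta(1+m)$. In addition,
$$
\mathbb E X^{-i}=\sum_{j\ne i}W^j_tP_\pi(s|s^j_t)\le\eta Z_t .
$$

For the calibrated trace, (a) and (b) follow from $\mathbb EN=1+\Lambda^{-i}$. Given that a second episode $j$ also moves to $s$, the mean of $N$ is at most $2+\Lambda$. Hence $\mathbb E[NX^{-i}]\le(2+\Lambda)\eta Z_t\le3(1+m)^2\eta Z_t$, which is (c).

For the counted trace, (a) is immediate and (c) follows from $N\ge1$. For (b), write $x=\Lambda^{-i}$. Then
$$
\mathbb E\frac1{1+N^{-i}}=\int_0^1\mathbb E\big[u^{N^{-i}}\big]\,du\le\int_0^1e^{-x(1-u)}\,du\le\frac1{1+x/2}.
$$
The last step uses $x/(1-e^{-x})=\frac x2+\frac x2\coth\frac x2\ge\frac x2+1$. Finally, $1+x/2\ge(1-\zeta)(1+m/2)$ and $(1-\zeta)^{-1}\le1+2\zeta$. ∎

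### A.2 Proof of Lemma 2

All expectations are conditional on $\mathcal G_t$. For the counted trace, $F=\sum_iy^i$ is a sum of independent terms, and the claim follows.

For the calibrated trace, let $x(s):=\sum_iy^i\mathbf 1\{s^i_{t+1}=s\}$, so that $F=\sum_sx(s)N(s)/(1+m(s))$. Let $F^{-j}$ be this expression with episode $j$ removed. The Efron–Stein inequality [2] gives $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{-j})^2$, where
$$
F-F^{-j}=\frac{y^j\,(1+N^{-j}(s))+x^{-j}(s)}{1+m(s)}\quad\text{at } s=s^j_{t+1}.
$$
Regularity gives $1+\Lambda\le\frac32(1+m)$, and so $\mathbb E(1+N^{-j})^2\le2(1+\Lambda)^2\le\frac92(1+m)^2$. The move of episode $j$ is independent of the other moves, and $0\le x^{-j}\le x$. Therefore
$$
\operatorname{Var}F\le9\sum_j\mathbb E(y^j)^2+2\sum_s\frac{\Lambda(s)\,\mathbb E\,x(s)^2}{(1+m(s))^2}
\le9\sum_j\mathbb E(y^j)^2+3\sum_s\mathbb E\,x(s)^2 .
$$
Since $\mathbb Ex(s)\le\eta Z_t$ and $\sum_s\mathbb Ex(s)\le Z_t$, independence gives
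$$
\sum_s\mathbb E\,x(s)^2\le\sum_j\mathbb E(y^j)^2+\eta Z_t^2 .
$$
Combining the last two displays proves the lemma. ∎

### A.3 Proof of Proposition 1

Let $I'_t$ be the indicator that steps $0,\dots,t$ are regular. Set $\mathcal R:=\{I'_{H-1}=1\}$ and $\Phi_t:=\mathbb E[I'_t\sum_i(W^i_t)^2]$. Note that $\theta(s)\ge\chi^2$.

Expand $\sum_i(W^i_{t+1})^2=\sum_{s\text{ visited}}X(s)^2/N(s)$ into diagonal and off-diagonal terms. For the off-diagonal terms, use $1/(2+N^{-i,-j})\le1/(1+N^{-i})$. On a regular step, Lemma 1(b) then gives
$$
\mathbb E\Big[\sum_i(W^i_{t+1})^2\,\Big|\,\mathcal G_t\Big]
\le(1+2\zeta)\Big(\sum_i(W^i_t)^2+\sum_{s\in\mathcal S_{t+1}}\frac{(F^s_t)^2}{1+\theta(s)}\Big),
$$
where $F^s_k:=\sum_iW^i_k\,\phi^s_k(s^i_k)$ and $\phi^s_k(x):=\mathbb P_\pi(s_{t+1}=s\mid s_k=x)$ for $k\le t$.

Averaging preserves the total weight in each state. Hence $(F^s_k)_k$ is a martingale that starts at $d^\pi(s)$, and
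$$
\operatorname{Var}(F^s_{k+1}\mid\mathcal G_k)\le\sum_i(W^i_k)^2\,\mathbb E_\mu\big[\rho_k^2\,\phi^s_{k+1}(s_{k+1})^2\mid s_k=s^i_k\big].
$$
Diffuseness gives $\sum_s\phi^s_{k+1}(x)^2\le\eta$ for $k<t$. Stop each martingale at the first irregular step and sum the variances. Since $\sum_sd^\pi(s)^2/\theta(s)\le2C/n$, we obtain
$$
\Phi_{t+1}\le(1+2\zeta)\Big(\Phi_t+\frac{2C}n+\eta\sum_{k<t}\Phi_k\Big).
$$
The assumption $H\zeta\le1/2$ implies $\eta H^2\le1/36$, so $(1+2\zeta)^H(1+\eta H)^H\le3$. Since $\Phi_0=1/n$ and $C\ge1$, induction on $\max_{k\le t}\Phi_k$ yields $\Phi_t\le6CH/n$ for all $t<H$.

For a function $f(s_t,a_t,s_{t+1})$ with $|f|\le1$, the same stopped-martingale argument gives
$$
\mathbb E\big[\mathbf 1_{\mathcal R}(\hat f-\mathbb E_\pi f)^2\big]\le(1+\chi^2)\sum_{k\le t}\Phi_k\le\frac{6H^2C(1+\chi^2)}n .
$$
Apply this to each rescaled TD error, and combine the results by Minkowski's inequality. ∎

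### A.4 Proof of Proposition 2

The function $\psi(r):=\mathbb E_\mu[\rho^r]\;\mathbb E[(1+Y)^{1-r}]$ satisfies $\psi(1)=1$ and $\psi'(1)=D-\mathbb E\log(1+Y)>0$. We can therefore fix $r\in(0,1)$ and a constant $\psi_0$ with $\psi(r)<\psi_0<1$. By subadditivity of $x\mapsto x^r$,
$$
\sum_j(W^j_{t+1})^r=\sum_sN(s)^{1-r}X(s)^r\le\sum_i(W^i_t\rho^i_t)^r\,N(s^i_{t+1})^{1-r}.
$$

Take $\varepsilon=\eta^{1/4}$, so that $H\zeta\to0$ and all steps are regular with probability $1-o(1)$. On a regular step, $N^{-i}(s)$ is a sum of independent Bernoulli variables. Each has mean at most $\eta$, and their total mean is $\alpha+o(1)$, uniformly. Thus $N^{-i}(s)$ converges in law to $Y$ and has bounded second moment.

The conditional expectation of the right-hand side above is consequently at most $\psi_0\sum_i(W^i_t)^r$ for all sufficiently large problems. With $I'_t$ as in Appendix A.3,
$$
\mathbb E\big[I'_{H-1}Z_{H-1}^r\big]\le\mathbb E\Big[I'_{H-1}\sum_i(W^i_{H-1})^r\Big]\le n^{1-r}\psi_0^{H-1},
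$$
which tends to zero because $H/\log n\to\infty$. ∎
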